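# The Price of Not Knowing the Distribution: Sample Complexity Under a Totally Bounded Family of Probability Measures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that features are drawn from one of $n$ known probability measures, under each of which a class of decision rules has $\eta$-covering number at most $N(\eta)$. The standard bound charges order $\ln n$ additional samples for not knowing which measure is in force. In this paper, it is shown that this order is never attained, and the correct order is determined. Let $S(u)=\int_0^1\min\{N(\eta),u\}\,d\eta$, and let $S^*(n)$ be the number of iterations of $S$ that reduce $n$ to a constant. For every bound $N(\eta)\ge1/\eta$ and every fixed small accuracy $\epsilon$, the worst-case sample complexity is within absolute constant factors of $S^*(n)/\epsilon$ for large $n$. In particular, it grows as $\log^*n$ if $N(\eta)=1/\eta$, as $d\ln\ln n$ if $N(\eta)=\eta^{-d}$ with $d\ge2$, and as $\ln n/\ln\ln n$ if $N(\eta)=2^{1/\eta}$. Corresponding results are given for totally bounded families and for finite unions of families.**

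***Index Terms*—Pattern classification, PAC learning, class of distributions, metric entropy, sample complexity, chaining, secret sharing.**

## I. Introduction

In two-class pattern classification, a decision rule is chosen from a class $\mathcal D$ on the basis of labeled examples. If the distribution $P$ of the features is known, the number of examples needed is controlled by the covering numbers of $\mathcal D$ under $P$ [1]. If it is known only that $P$ belongs to a family $\mathcal P$, then a uniform bound on these covering numbers does not guarantee learnability [8].

Kulkarni and Vidyasagar [13] proved that such a bound does suffice when $\mathcal P$ is totally bounded in total variation. Their sample size has two terms. One is proportional to the metric entropy of $\mathcal D$, and the other to the metric entropy $\ln M(\epsilon/8)$ of $\mathcal P$. The second term is the price of not knowing $P$. For a family of $n$ measures it is at most of order $\ln n$, and the same term appears in their theorem on unions of $n$ families. A later approach [12], which estimates distances under $P$ first, recovers their learnability result.

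It does not appear to have been asked what this price really is. That is, given the bound on the covering numbers of the class, how does the sample complexity grow with the size of the family? The present paper answers this question. The price is $S^*(n)/\epsilon$, where $S^*$ counts the iterations of a truncated entropy integral. It is always $o(\ln n)$. For polynomial covering numbers it is exponentially smaller than $\ln n$, but still unbounded.

The closest earlier work is of two kinds. On the side of lower bounds, Darnstädt, Simon, and Szörényi [6] showed that the value of knowing $P$ can be arbitrarily large, and Golovnev, Pál, and Szörényi [10] quantified this for coordinate projections. The construction of [10] uses a single scale. Under a polynomial covering bound, it gives a lower bound that does not grow with $n$.

On the side of upper bounds, Cohen and Kontorovich [5] and Blanchard, Cohen, and Kontorovich [4] studied uniform convergence under one fixed measure. The latter used a tree of covers to show that $\int_0^1N<\infty$ implies uniform convergence for a countable class, and that no weaker covering condition does. The function $S$ is a truncation of their integral.

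Section II gives the formulation. Section III proves the upper bound by chaining. Section IV contains the main construction, which shows that no estimator can do better. Examples are given in Section V, and three lemmas are proved in the Appendix.

## II. Formulation and Previous Results

Let $X$ be a measurable space, $\mathcal D$ a class of measurable maps $X\to\{0,1\}$ (identified with subsets of $X$), and $\mathcal P$ a family of probability measures on $X$. Independent examples $(x_i,y_i)$ are observed, with $x_i$ drawn from some $P\in\mathcal P$ and $y_i$ from an arbitrary conditional distribution. Write $R(D)$ for the probability of error of $D$, $R_m(D)$ for its frequency of error on $m$ examples, and $R^*=\inf_{D\in\mathcal D}R(D)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

*Definition 1:* The *sample complexity* $m(\epsilon,\delta)$ of $(\mathcal D,\mathcal P)$ is the least $m$ for which some estimator, given $m$ examples, returns $H\in\mathcal D$ with $\Pr\{R(H)\le R^*+\epsilon\}\ge1-\delta$, for all $P\in\mathcal P$ and all conditional distributions.

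Let $d_P(D,D')=P(D\Delta D')$, and let $N(\eta,\mathcal D,d_P)$ be the least size of an $\eta$-cover of $\mathcal D$ with centers in $\mathcal D$. Let $M(\epsilon)$ be the corresponding covering number of $\mathcal P$ in the total variation metric $\sup_E|P(E)-Q(E)|$.

*Definition 2:* Let $N:(0,1]\to[1,\infty)$ be nonincreasing. The pair $(\mathcal D,\mathcal P)$ *obeys* $N$ if $N(\eta,\mathcal D,d_P)\le N(\eta)$ for all $P\in\mathcal P$ and all $\eta$.

Thus a pair has uniformly bounded metric entropy exactly when it obeys some $N$. The next two results are quoted for comparison only.

*Theorem 1 ([13, Sec. IV]):* If $(\mathcal D,\mathcal P)$ obeys $N$ and $\mathcal P$ is totally bounded, then
$$m(\epsilon,\delta)\le\frac{C}{\epsilon^2}\left[\ln\frac{2N(\epsilon/8)}{\delta}+\ln M(\epsilon/8)\right].$$

*Theorem 2 ([10]):* Let $0<\eta<1/4$ and $n\ge600/\eta^3$. There are $n$ measures on $\{0,1\}^n$, under each of which the coordinate projections have a $2\eta$-cover of size two, such that $m(1/16,1/16)>\ln n/(3\ln(1/\eta))$.

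We now introduce the quantity that replaces $\ln n$.

*Definition 3:* Given $N$, define
$$S(u)=\int_0^1\min\{N(\eta),u\}\,d\eta .$$
For real $n\ge1$, let $u_0=n$ and $u_{p+1}=S(u_p)$. The *iterated entropy* $S^*(n)$ is the least $p$ such that $u_p\le4N(1/4)$.

Throughout, we write
$$h_p=\ln u_p,\qquad g_p=h_{p-1}-h_p,$$
and let $r(y)$ be the length of the interval $\{\eta\in(0,1]:N(\eta)>y\}$. Then $r$ is nonincreasing, $S(u)=\int_0^ur(y)\,dy$, and
$$\eta<r(y)\ \Longrightarrow\ N(\eta)>y\ \Longrightarrow\ \eta\le r(y).\tag{1}$$

*Lemma 1:* For $u\ge1$ and $0<\eta\le1$,
$$\max\{1,ur(u)\}\le S(u)\le\min\{u,\ \eta u+N(\eta)\}.\tag{2}$$
The ratio $S(u)/u$ is nonincreasing and tends to zero, and $g_1\ge g_2\ge\cdots\ge0$. The function $S^*$ is nondecreasing, $S^*(n)=o(\ln n)$, and $S^*(qn)\le S^*(n)+\lceil\log_2q\rceil$ for $q\ge1$.

*Proof:* The two integral expressions for $S$ give (2). They also show that $S$ is nondecreasing and concave with $S(0)=0$, which gives the monotonicity statements. By (2), $S(u)/u\to0$, and $S(u)\le u/2$ whenever $u\ge4N(1/4)$. The last two assertions follow. □

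## III. An Upper Bound

The idea of this section is that $u$ decision rules can be joined by a tree of total length at most $2S(u)$. A random feature therefore separates the endpoints of at most $2S(u)$ edges on average. Consequently, a union bound over $u$ rules can be replaced by one over about $S(u)$ rules, at the cost of one example. This step is combined with the usual chaining method [7].

In Lemmas 2 and 3 and Theorem 3, $P$ is fixed and $(\mathcal D,\{P\})$ obeys $N$.

*Lemma 2:* Let $\mathcal G\subseteq\mathcal D$ be finite and nonempty.

1) There are nested sets $\mathcal G[y]\subseteq\mathcal G$, $y\ge1$, of size $\min\{\lfloor y\rfloor,|\mathcal G|\}$, such that $\mathcal G[y]$ is a $2r(y)$-cover of $\mathcal G$.
2) $\mathcal G$ has a spanning tree of total $d_P$-length at most $2S(|\mathcal G|)$.

*Proof:* Order $\mathcal G$ so that each element is as far as possible from the set of its predecessors [11]. Let $d_j$ be this distance for element $j+1$. The first $j$ elements form a $d_j$-cover, and the first $j+1$ are pairwise at least $d_j$ apart. Hence $N(\eta)\ge j+1$ for $\eta<d_j/2$, and (1) gives $d_j\le2r(y)$ for all $y<j+1$.

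For 1), take initial segments. For 2), join each element to a nearest predecessor, and use $d_j\le2\int_j^{j+1}r$. □

*Lemma 3:* Let $\mathcal G\subseteq\mathcal D$ have at most $u$ elements, and let $\lambda\ge1$. Suppose $\pi:\mathcal G\to\mathcal G$ takes at most $y$ values, fixes each of them, and satisfies $d_P(D,\pi D)\le2e^{-2\lambda}$ for all $D$. Let
$$T=\max_{D\in\mathcal G}\#\{i\le m:x_i\in D\Delta\pi D\}.$$
Then
$$ET\le1+\frac{\ln(3myS(u))}{\lambda}+2me^{-\lambda}.\tag{3}$$

*Proof:* Give each fiber of $\pi$ the tree of Lemma 2, rooted at the value of $\pi$ on that fiber. Write $D^-$ for the parent of a nonroot $D$.

If $T\ge1$, choose a maximizing $D$ of least depth. Its parent has a smaller count, so some $x_i$ lies in $D\Delta D^-$. At least $T-1$ of the other features lie in $D\Delta\pi D$. Therefore
$$e^{\lambda(T-1)}\le1+\sum_{D\text{ nonroot}}\ \sum_{i=1}^m\mathbf 1\{x_i\in D\Delta D^-\}\exp\Big(\lambda\sum_{j\ne i}\mathbf 1\{x_j\in D\Delta\pi D\}\Big).$$
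The two factors in each summand are independent, and the second has expectation at most $\exp(2me^{-\lambda})$. The trees have total length at most $2yS(u)$. Hence $Ee^{\lambda(T-1)}\le3myS(u)\exp(2me^{-\lambda})$, and Jensen's inequality gives (3). □

For $\epsilon,\delta\in(0,1)$ and a sufficiently small absolute constant $c$, put
$$m_0(\epsilon,\delta)=\frac1{\epsilon^2}\ln\frac{2N(c\epsilon^2)}{\delta}.$$

*Theorem 3:* Let $\mathcal F\subseteq\mathcal D$ have at most $n$ elements. If $m\ge C[m_0(\epsilon,\delta)+S^*(n)/\epsilon]$, then with probability at least $1-\delta/2$,
$$Z:=\max_{D\in\mathcal F}|R_m(D)-R(D)|\le\epsilon/8 .$$

*Proof:* Let $J=\max\{1,S^*(n)\}$. Fix $\gamma\ge1$, and set $\lambda_j=2^j\gamma$ and $\eta=e^{-2\gamma}/2$. For $j\ge0$, let $a_j$ be the largest $p\in\{1,\dots,J\}$ such that $p=1$ or $g_p\ge2\lambda_j$. Put $\mathcal F_j=\mathcal F[u_{a_j-1}]$.

These sets increase with $j$, and equal $\mathcal F$ once $a_j=1$. Since $r(u_{p-1})\le e^{-g_p}$ by (2), $\mathcal F_j$ is a $2e^{-2\lambda_j}$-cover of $\mathcal F$. Map each element of $\mathcal F_{j+1}$ to a nearest element of $\mathcal F_j$, fixing $\mathcal F_j$, and let $T_j$ be the maximal count of Lemma 3 for this map.

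If $a_j=a_{j+1}$, then $T_j=0$. For each of the remaining values of $j$, of which there are fewer than $J$, we have
$$|\mathcal F_j|\le u_{a_{j+1}}=S(u_{a_{j+1}-1}),$$
and so
$$ET_j\le1+\frac{\ln(3m)+2h_{a_{j+1}}}{\lambda_j}+2me^{-\lambda_j}.$$
Now $h_{a_{j+1}}=h_J+\sum_{a_{j+1}<p\le J}g_p$, and each $g_p$ in this sum is less than $4\lambda_j$. Consequently
$$\sum_{j\ge0}\frac{h_{a_{j+1}}}{\lambda_j}\le2h_J+\sum_{p\le J}g_p\sum_{j:\lambda_j>g_p/4}\frac1{\lambda_j}\le2\ln(4N(1/4))+8J .$$

Finally, map $\mathcal F_0$ in the same way to $\mathcal F_{-1}=\mathcal F_0\cap\mathcal F[N(\eta)]$. This moves each rule by at most $2r(N(\eta))\le2\eta$. We claim that $u_{a_0}\le N(\eta)/\eta$. If $a_0=J$, this follows from $u_J\le4N(1/4)$. Otherwise $g_{a_0+1}<2\gamma$, so that
$$2\eta u_{a_0}<S(u_{a_0})\le\eta u_{a_0}+N(\eta),$$
which proves the claim. Lemma 3 with $\lambda=\gamma$ now gives
$$ET_{-1}\le1+\ln(3mN(\eta)^2/\eta)+2me^{-\gamma}.$$

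Composing the maps sends each $D\in\mathcal F$ into $\mathcal F_{-1}$. This changes $R(D)$ by at most $Ce^{-2\gamma}$, and $R_m(D)$ by at most $\sum_{j\ge-1}T_j/m$. Applying Hoeffding's inequality to the at most $N(\eta)$ rules of $\mathcal F_{-1}$, we obtain
$$EZ\le C\left[\frac{J+\ln(mN(\eta)/\eta)}m+e^{-\gamma}+\sqrt{\frac{\ln(2N(\eta))}m}\,\right].$$
Take $e^{-\gamma}$ to be a small constant multiple of $\epsilon$. The assumption on $m$ then gives $EZ\le\epsilon/16$. The bounded differences inequality [14] gives $\Pr\{Z>EZ+t\}\le e^{-2mt^2}$, and $t=\epsilon/16$ completes the proof. □

*Theorem 4:* If $(\mathcal D,\mathcal P)$ obeys $N$ and $\mathcal P$ is totally bounded, then
$$m(\epsilon,\delta)\le C\left[m_0(\epsilon,\delta)+\frac{S^*(M(\epsilon/4))}{\epsilon}\right].\tag{4}$$

*Proof:* For each measure in a smallest $\epsilon/4$-cover of $\mathcal P$, take a smallest $\epsilon/4$-cover of $\mathcal D$. The union $\mathcal F$ of these covers has at most $M(\epsilon/4)N(\epsilon/4)$ elements, and is an $\epsilon/2$-cover of $\mathcal D$ under every $P\in\mathcal P$. Minimize the empirical risk over $\mathcal F$, and apply Theorem 3 under the true measure. By Lemma 1, the effect of the factor $N(\epsilon/4)$ is absorbed in $m_0$. □

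The estimator is simply minimum empirical risk over a finite set, so the gain lies entirely in the analysis. The union theorem of [13] improves in the same way.

*Corollary 1:* Suppose each $(\mathcal D,\mathcal P_i)$, $1\le i\le n$, obeys $N$ and has sample complexity $m_i$. Then the sample complexity under $\bigcup_i\mathcal P_i$ is at most
$$\max_im_i(\epsilon/2,\delta/2)+C[m_0(\epsilon,\delta)+S^*(n)/\epsilon].$$

*Proof:* Run the $n$ estimators on a common sample. Choose among their outputs by empirical risk on a fresh sample, and apply Theorem 3. □

## IV. A Matching Lower Bound

In this section it is assumed that $N(\eta)\ge1/\eta$. This only requires the bound to leave room for a class as small as the half-lines under a continuous distribution. No regularity of $N$ is assumed. Note that $S(u)\ge1+\ln u$, so that $S^*(n)\to\infty$.

*Theorem 5:* Suppose $N(\eta)\ge1/\eta$ for all $\eta$. There is an $n_0$, depending only on $N$, with the following property. For all $n\ge n_0$ and $0<\epsilon\le1/450$, there is a pair $(\mathcal D,\mathcal P)$ on a finite space that obeys $N$, has $|\mathcal P|\le n$, and satisfies
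$$m(\epsilon,1/8)\ge c\,S^*(n)/\epsilon .$$
The bound holds even if the labels are given without noise by a rule in $\mathcal D$, and the estimator may be randomized and may return any function.

The construction divides a line segment into consecutive intervals, each with its own scale. The examples in the $i$th interval reveal shares of a secret, and $k_i$ of them reveal nothing about it. The secret consists of the labels on that interval together with all parameters of the later intervals. A fixed division would be defeated by a single interval that receives too many examples. We therefore use a tree of divisions simultaneously. It must be large enough to contain a division that suits a typical sample, yet small enough that the total number of measures stays below $n$.

Three lemmas are needed; they are proved in the Appendix. A *unit interval* is an interval $[j,j+1)$ with $j$ an integer. A *dyadic partition* is a partition of $[0,\infty)$ into *cells* $[j2^{-l},(j+1)2^{-l})$, $l\ge0$, with finitely many cells in each unit interval.

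*Lemma 4:* There is an absolute constant $A\ge2$ with the following property. Let $k_1,\dots,k_L$ be positive integers and $\Pi_1,\dots,\Pi_L$ dyadic partitions. There is a rooted tree of depth $L$, with at most $A^i$ nodes at depth $i$, and numbers $z_v$ attached to its nodes, with $z_{\rm root}=0$, such that the following hold.

1) If $v$ has depth $i$ and parent $v'$, then $z_v>z_{v'}$, and $z_v$ is an endpoint of a cell of $\Pi_i$. The interval $I_v=[z_{v'},z_v)$ meets at most $k_i+1$ unit intervals.
2) For a Poisson process of rate $1/4$ on $[0,\infty)$, with probability at least $8/9$ there is a path $v_1,\dots,v_L$ from the root with the following property. For each $i$, the points in $I_{v_i}$ occupy at most $k_i$ cells of $\Pi_i$, and $I_{v_i}$ either has length at least $k_i$ or contains at least $k_i$ points.

The next lemma is a standard form of linear secret sharing with a gap between the two thresholds [15], [3]. Composing such schemes along a tree is also a familiar idea [2]. All vector spaces are over $\mathbb F_2$.

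*Lemma 5:* There is an absolute constant $C_1\ge1$ with the following property. For every finite-dimensional space $E$ and all integers $k,s\ge1$, there are a space $E'$ and linear maps $\sigma_1,\dots,\sigma_s$ on $E\oplus E'$ such that:

1) At most $8k$ of the maps vanish at any nonzero vector. If $k=1$, at most one does.
2) For every $w\in E$ and any set of at most $k$ maps, there is a $w'\in E'$ such that these maps vanish at $(w,w')$.
3) $\dim(E\oplus E')\le C_1[\dim E+k\ln(2+s/k)]$.

The scales are chosen from the iterates of Definition 3. Put $B=6AC_1$ and $J=S^*(n)$. Let $p_0=0$, and let $p_{i+1}$ be the least $p$ with $h_p\le h_{p_i+2}/B$. Stop at the first index $L$ with $p_L\ge J/2$. For $1\le i\le L$, define
$$U_i=u_{p_i},\qquad Y_i=u_{p_i+2},\qquad k_i=\max\left\{1,\left\lfloor\frac{h_{p_i}}{32g_{p_i}}\right\rfloor\right\},\qquad K=\sum_{i=1}^Lk_i.$$
By construction,
$$\ln U_i\le B^{-i}\ln n,\qquad U_{i+1}\le Y_i^{1/4}.\tag{5}$$

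*Lemma 6:* For large $n$ these quantities are well defined, $L\le J$, $K\ge J/(134B)$, and $g_p\ge2$ for all $p\le p_L+2$. Moreover, $(\ln Y_L)/J\to\infty$ as $n\to\infty$.

*Proof of Theorem 5:* Let $\alpha=9\epsilon\le1/50$ and $\Lambda=\lfloor K/2\rfloor$, so that $2\Lambda\le K\le3\Lambda$ for large $n$.

*Step 1 (The partitions).* Write $\langle a\rangle$ for the largest power of two not exceeding $a$. Since $N$ is unbounded, $0<r\le1$. Define $\Pi_i$ as follows, writing $p=p_i$.

If $k_i\ge2$, all cells have length $\langle r(U_i)\rangle$. We have
$$r(u_p)\ge\frac{S(u_{p-1})-S(u_p)}{u_{p-1}}=\frac{u_p-u_{p+1}}{u_{p-1}}\ge\frac12e^{-g_p}.$$
Hence $k_i+1$ unit intervals contain at most $8k_ie^{g_p}$ cells.

If $k_i=1$, fill each unit interval from left to right with cells of lengths $\langle r(qY_i)\rangle$, $q=1,2,\dots$. We have
$$\sum_{q\le U_i/Y_i}r(qY_i)\ge\frac{S(U_i)-S(Y_i)}{Y_i}\ge e^{g_{p+2}}-1\ge2 .$$
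The lengths are nonincreasing powers of two, so the cells are dyadic and fill the unit interval exactly. At most $U_i/Y_i$ of them are used.

In both cases the lengths lie between $\langle r(U_i)\rangle$ and $\langle r(Y_i)\rangle$. Since $Y_i\ge U_{i+1}$, the partition $\Pi_i$ refines $\Pi_{i+1}$.

*Step 2 (The measures and the rules).* Take the tree of Lemma 4. Working upward from the leaves, attach a space $V_v$ to each node $v$ of depth $i\ge1$. Let $E_v$ be the direct sum of the spaces $V_w$ of the children of $v$ and of one *label bit* for each unit interval meeting $I_v$. Apply Lemma 5 to $E_v$, with $k=k_i$ and with one map for each cell of $\Pi_i$ meeting $I_v$. Set $V_v=E_v\oplus E_v'$.

Let $V$ be the direct sum of the spaces at depth one. Each $\theta\in V$ has a component $\theta_v\in V_v$ at every nonroot node, and $\theta_v$ contains the components at the children of $v$.

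By Step 1, both $k_i+1\le\ln U_i$ and $k_i\ln(2+s/k_i)\le2\ln U_i$, where $s$ is the number of maps at $v$. Hence
$$\dim V_v\le3C_1\Big[\ln U_i+\sum_{w\text{ child of }v}\dim V_w\Big].$$
It follows from (5) that
$$\dim V\le\sum_{i=1}^L(3C_1A)^i\ln U_i\le\ln n,$$
so that $|V|\le n$.

For $t\ge0$, define two linear functions of $\theta$. The vector $\sigma_t(\theta)$ lists, for each $v$ with $t\in I_v$, the value at $\theta_v$ of the map that $v$ assigns to the cell containing $t$. The bit $\beta_t(\theta)$ is the sum, over the same nodes $v$, of the label bit of $v$ for the unit interval containing $t$.

The feature space consists of a point $o$ and all pairs $(t,\sigma_t(\phi))$ with $0\le t<\Lambda$ and $\phi\in V$. Under $P_\phi$, the feature is $o$ with probability $1-\alpha$. Otherwise it is $(t,\sigma_t(\phi))$, with $t$ uniform on $[0,\Lambda)$. (The use of a heavy point to gain the factor $1/\epsilon$ follows [9].) Define
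$$D_\phi=\{(t,\sigma_t(\phi)):\beta_t(\phi)=1\}.$$
Let $\mathcal P=\{P_\phi:\phi\in V\}$ and $\mathcal D=\{D_\phi:\phi\in V\}\cup\{\emptyset\}$. Both $\sigma_t$ and $\beta_t$ depend on $t$ only through its cell in $\Pi_1$. Replacing $t$ by that cell therefore makes the feature space finite.

*Step 3 (The structure of the class under one measure).* Define the *pattern* of $\theta\in V$ by
$$f_\theta(t)=\begin{cases}\beta_t(\theta),&\text{if }\sigma_t(\theta)=0\\ *,&\text{otherwise.}\end{cases}$$
Fix $\phi$. The point $(t,\sigma_t(\phi))$ belongs to $D_{\phi+\theta}$ exactly when $f_\theta(t)=1+\beta_t(\phi)$. Assign to $D_{\phi+\theta}$ the pattern $f_\theta$, and to $\emptyset$ the constant pattern $*$. The $d_{P_\phi}$-distance between two rules is then at most $\alpha/\Lambda$ times the length of the subset of $[0,\Lambda)$ on which their patterns differ.

Call a nonroot node $v$ *active* if $\theta_v\ne0$. The parent of an active node is active or is the root. Let $\zeta_i$ be the largest $z_v$ among active nodes of depth at most $i$, or zero if there are none. Then $f_\theta=0$ on $[\zeta_L,\infty)$.

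Suppose $\zeta_{i-1}<\zeta_i$, and consider the interval $[\zeta_{i-1},\zeta_i)$. Active nodes of depth less than $i$ have intervals that miss it. Active nodes of depth $i$ have intervals that begin at or before $\zeta_{i-1}$ and end at cell endpoints of $\Pi_i$. The intervals and cells of deeper nodes are unions of cells of $\Pi_i$. Hence, within $[\zeta_{i-1},\zeta_i)$, the pattern is constant on each cell of $\Pi_i$.

Furthermore, $[\zeta_{i-1},\zeta_i)\subseteq I_v$ for an active node $v$ of depth $i$ with $z_v=\zeta_i$. By Lemma 5, the pattern differs from $*$ on at most $8k_i$ of these cells, and on at most one if $k_i=1$.

Define the *$i$th record* of the pattern to consist of $\zeta_{i-1}$, the node $v$, these cells, and the values taken on them. If there are no such cells, the record is empty. A pattern is determined by $\zeta_L$ and its $L$ records. The constant pattern $*$ is described by $\zeta_L=\infty$ and empty records.

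*Step 4 (The pair obeys $N$).* Let $\Gamma\le2A^L$ be the number of nodes, and put $W=5\Gamma^2$. By Lemma 6, $W\le Y_L^{1/4}$ for large $n$.

If $k_i\ge2$, the number of possible $i$th records is at most
$$W\big(2e^{1+g_{p_i}}\big)^{8k_i}\le We^{16k_ig_{p_i}}\le WU_i^{1/2}.$$
If $k_i=1$ and $q\ge1$, at most $1+4\Gamma^2q\le Wq$ records are empty or use one of the first $q$ cells of a unit interval. In particular there are at most $WU_i/Y_i$ records in all.

Let $Q_i$ be the number of possibilities for $\zeta_L$ together with records $i,\dots,L$, so that $Q_{L+1}\le W$. Downward induction using (5) gives
$$WQ_{i+1}\le Y_i^{1/2},\qquad Q_i\le U_i\qquad(1\le i\le L).\tag{6}$$

Fix $\eta\in(0,1]$, and call a cell *long* if its length exceeds $\eta$. We divide the patterns into at most $N(\eta)$ groups.

*Case i): No cell is long.* Group the patterns by the integer part of $\min\{\zeta_L,\Lambda\}/(2\eta\Lambda)$. The number of groups is at most $\lfloor1/(2\eta)\rfloor+1\le1/\eta\le N(\eta)$.

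*Case ii): Some cell is long.* Let $i$ be the least index for which $\Pi_i$ has a long cell. Group the patterns by $\zeta_L$ and records $i,\dots,L$, treating the $i$th record as empty if it has no long cell.

If $k_i\ge2$, all cells of $\Pi_i$ are long and $\eta<r(U_i)$. By (1) and (6), the number of groups is at most $U_i<N(\eta)$.

If $k_i=1$, let $q$ be the number of long cells of $\Pi_i$ in a unit interval. Then $\eta<r(qY_i)$, and the number of groups is at most $Q_{i+1}Wq\le qY_i<N(\eta)$.

In either case, the grouping ignores at most $8K$ cells of each pattern, none of them long. Two patterns in one group thus differ on a subset of $[0,\Lambda)$ of length at most
$$2\eta\Lambda+16K\eta\le50\eta\Lambda.$$
The corresponding rules are at distance at most $50\alpha\eta\le\eta$. Choosing one rule from each group gives the required cover.

*Step 5 (No estimator succeeds).* Suppose $m\le\Lambda/(16\alpha)$. Choose $\phi$ uniformly from $V$, draw the features from $P_\phi$, and label them by $D_\phi$.

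The number $m'$ of training features other than $o$ is binomial, with mean at most $\Lambda/16$. Take an independent sequence $t_0,t_1,\dots$ of uniform points of $[0,\Lambda)$. Use $t_1,\dots,t_{m'}$ as the positions of these features, and $t_0$ as the position of a test feature. Let $\nu$ be an independent Poisson variable of mean $\Lambda/4$. Then $\{t_0,\dots,t_{\nu-1}\}$ is a Poisson process of rate $1/4$ on $[0,\Lambda)$, which we extend independently to $[0,\infty)$.

Consider the following three events, which are jointly independent of $\phi$.

- $m'<\nu\le\Lambda$. By Chebyshev's inequality, the probability of this event tends to one with $\Lambda$, uniformly in $\alpha$ and $m$.
- No training position lies in the unit interval of $t_0$. This has probability at least $15/16$.
- The path of Lemma 4 exists. This has probability at least $8/9$.

For large $n$, all three occur with probability at least $1/2$. Suppose that they do. The length of $[0,z_{v_L})$ plus the number of points in it is at least $K\ge2\Lambda$. Since $\nu\le\Lambda$, this forces $z_{v_L}\ge\Lambda$. Thus $t_0\in I_{v_i}$ for some $i$.

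Construct $\theta\in V$ as follows. All nodes other than $v_1,\dots,v_i$ are inactive. All label bits are zero, except the bit of $v_i$ for the unit interval of $t_0$. For $j=i,i-1,\dots,1$ in turn, use part 2) of Lemma 5 to choose the component in $E'_{v_j}$ so that the maps of $v_j$ vanish on the at most $k_j$ occupied cells.

Then $\sigma_t(\theta)=0$ at the training and test positions, $\beta_t(\theta)=0$ at the training positions, and $\beta_{t_0}(\theta)=1$. The translation $\phi\mapsto\phi+\theta$ therefore preserves the uniform distribution, the labeled sample, and the test feature, but reverses the test label. Conditionally on the three events, every estimator errs on the test feature with probability $1/2$.

Let $Z\in[0,1]$ be the error probability of the returned function, given that the feature is not $o$. We have shown that $EZ\ge1/4$, and hence $\Pr\{Z>1/8\}\ge1/7$. So for some $\phi$, the risk exceeds $\alpha/8>\epsilon$ with probability at least $1/7$, although $R^*=0$. Finally, $\Lambda/(16\alpha)\ge cJ/\epsilon$ by Lemma 6. □

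Theorems 4 and 5 together answer the question of Section I.

*Corollary 2:* Let $m_N(n,\epsilon,\delta)$ be the largest sample complexity of a pair that obeys $N$ and has $|\mathcal P|\le n$. If $N(\eta)\ge1/\eta$ for all $\eta$, $\epsilon\le1/450$, and $\delta\le1/8$, then for all sufficiently large $n$,
$$c\,\frac{S^*(n)}\epsilon\le m_N(n,\epsilon,\delta)\le C\,\frac{S^*(n)}\epsilon .$$
The constants $c,C$ do not depend on $N$, $\epsilon$, or $\delta$.

*Proof:* We have $M(\epsilon/4)\le n$. The term $m_0$ does not depend on $n$, while $S^*(n)\to\infty$. □

The next result shows that the second term of (4) is attained, up to the constant multiplying $\epsilon$ and an overall constant factor, by one totally bounded family at all small accuracies.

*Theorem 6:* Suppose $N(\eta)\ge1/\eta$ for all $\eta$. Let $\overline M:(0,1]\to[1,\infty)$ be nonincreasing, with $\overline M(\epsilon/2)\ge2\overline M(\epsilon)$. There is a pair on a countable space that obeys $N$, has $M(\epsilon)\le\overline M(\epsilon)$ for all $\epsilon$, and satisfies
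$$m(\epsilon,1/8)\ge c\,S^*(\overline M(18\epsilon))/\epsilon$$
for all sufficiently small $\epsilon$.

*Proof:* For each large $j$, take the pair of Theorem 5 with $\alpha_j=2^{-j}$ and $n_j=\lfloor\overline M(\alpha_j)/4\rfloor$. Place these pairs on spaces that share only the point $o$, and take the unions of the classes and of the families. Under a measure from one pair, the rules of all other pairs agree almost surely with $\emptyset$. Hence the union obeys $N$.

The measures with $\alpha_j\le\epsilon$ form a set of total variation diameter at most $\epsilon$. The remaining measures number at most $\overline M(\epsilon)/2$. Thus $M(\epsilon)\le1+\lfloor\overline M(\epsilon)/2\rfloor\le\overline M(\epsilon)$.

Given a small $\epsilon$, apply Theorem 5 to the pair with $9\epsilon\le\alpha_j<18\epsilon$. By Lemma 1, $S^*(n_j)\ge S^*(\overline M(18\epsilon))-3$, which gives the result. □

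## V. Examples

In this section, $S^*$ is evaluated for several covering bounds. In each case Corollary 2 gives the order of the worst-case sample complexity.

*Example 1:* Let $N(\eta)=1/\eta$. Then $S(u)=1+\ln u$, and
$$S^*(n)=\log^*n+O(1),$$
where $\log^*n$ is the number of logarithms needed to reduce $n$ to at most one.

*Example 2:* Let $N(\eta)=(a/\eta)^d$, with $a\ge1$ and $d>1$. Then $r(y)=\min\{1,ay^{-1/d}\}$, so that $h_{p+1}=(1-1/d)h_p+O(1)$. Hence
$$S^*(n)=\frac{\ln\ln n}{\ln(d/(d-1))}+O(1).$$
For $d\ge2$, the worst-case sample complexity is therefore of order $d\ln\ln n/\epsilon$.

Suppose now that a pair obeys this bound, and that $\mathcal P$ is a nonparametric family with $\ln M(\epsilon)$ of order $\epsilon^{-b}$. At fixed confidence, Theorem 1 gives a sample size of order $\epsilon^{-2-b}$. Theorem 4 gives $O(\epsilon^{-2}\ln(1/\epsilon))$, whatever the value of $b$. This is the order of the usual covering bound for a known measure, and it persists as long as $\ln\ln M(\epsilon)=O(\epsilon^{-1}\ln(1/\epsilon))$. The class need not have finite VC dimension.

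*Example 3:* Let $\ln N(\eta)=(\ln(e/\eta))^s$, with $s>1$. For large $y$, $r(y)=\exp(1-(\ln y)^{1/s})$. This function is slowly varying, so $S(u)\sim ur(u)$. Each iteration lowers $h=\ln u$ by $(1+o(1))h^{1/s}$, and
$$S^*(n)\sim\frac{s}{s-1}(\ln n)^{1-1/s}.$$
Thus every power of $\ln n$ with exponent strictly between zero and one occurs.

*Example 4:* Let $N(\eta)=2^{\eta^{-a}}$, with $a\ge1$. The case $a=1$ is the order of entropy in the counterexample of [8]. Here $r(y)=(\log_2y)^{-1/a}$ for large $y$, and the same reasoning gives
$$S^*(n)\sim\frac{a\ln n}{\ln\ln n}.$$

Taking $\eta$ proportional to $r(n)$ in Theorem 2 gives a lower bound of order $\ln n/\ln(1/r(n))$ at fixed accuracy. Theorem 4 shows that this earlier bound has the correct order in $n$ in Examples 3 and 4. In Examples 1 and 2 the same expression stays bounded, and the many scales of Section IV are needed.

## VI. Conclusions

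The dependence of the sample complexity on the size of the family of probability measures has been determined, up to absolute constants, for every covering bound $N(\eta)\ge1/\eta$. It is governed by the number of iterations of the truncated integral of $N$. The cost of not knowing the measure therefore depends on the covering numbers of the class at scales far below the desired accuracy. Minimum empirical risk over a union of covers attains the optimal order in the worst case.

Several questions are not decided here. First, the term $m_0$ has not been optimized, so the results do not give the joint behavior in $n$ and $\epsilon$ when that term dominates. Second, the upper bound holds for every $N$, whereas the lower bound uses $N(\eta)\ge1/\eta$; we have not shown that $S^*$ gives the exact order without this assumption. Third, one may ask whether $\epsilon\,m_N(n,\epsilon,\delta)/S^*(n)$ converges as $n\to\infty$.

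## Appendix
## Proofs of Lemmas 4–6

*Proof of Lemma 4:* Consider sequences $0=z_0<z_1<\cdots<z_i$, $i\le L$, in which $z_j$ is an endpoint of a cell of $\Pi_j$ and
$$z_j\le b_j:=\lfloor z_{j-1}\rfloor+k_j+1 .$$
Give step $j$ the weight $\omega_j=1$ if $z_j=b_j$, and $\omega_j=(k_j+1)\operatorname{den}(z_j)$ otherwise. Here $\operatorname{den}$ is the denominator in lowest terms. Given $z_{j-1}$, at most $(k_j+1)2^l$ choices of $z_j$ have denominator $2^l$. The sum of $\omega_j^{-2}$ over all choices is therefore at most $1+2/(k_j+1)\le2$.

Let the tree consist of the sequences with $\omega_1\cdots\omega_j\le A_0^j$ for every $j\le i$, where $A_0$ is chosen below. It has at most $(2A_0^2)^i$ nodes at depth $i$, and it satisfies 1).

Given the Poisson process, define a sequence as follows. If the points in $[z_{i-1},b_i)$ occupy at most $k_i$ cells of $\Pi_i$, put $z_i=\tau_i=b_i$.

Otherwise, call the step *crowded*. Let $\tau_i$ be the first point in the $(k_i+1)$th occupied cell, and let $\tau_i'$ be the preceding point. Let $z_i$ be the dyadic rational of least denominator in $(\tau_i',\tau_i]$, taking the largest if there are several integers. This is a cell endpoint. Indeed, if it were interior to a cell, then, since $\tau_i'$ and $\tau_i$ lie in different cells, one endpoint of that cell would lie in $(\tau_i',\tau_i]$ and have a smaller denominator.

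This sequence has the properties listed in 2). It remains to show that it is likely to belong to the tree.

Set $\tau_0=0$. Each $\tau_i$ is a stopping time, and $z_1,\dots,z_i$ are determined by the process up to that time. Also $\tau_i<\lfloor z_i\rfloor+1$, and $[z_i,\tau_i)$ contains no point. Condition on the process up to $\tau_{i-1}$, and write $k=k_i$. The points after $\tau_{i-1}$ form a fresh Poisson process. A crowded step requires at least $k$ of them in $(\tau_{i-1},b_i)$, an interval of length at most $k+1$. Thus
$$\Pr\{\text{crowded}\}\le2^{-k}e^{(k+1)/4}.$$

In a crowded step, $\operatorname{den}(z_i)>w\ge1$ implies $\tau_i-\tau_i'<2/w$. In that event some fresh point before $b_i$ follows $\tau_{i-1}$, or another fresh point, by less than $2/w$. The expected number of such occurrences is at most
$$\frac2w\left(\frac14+\frac{k+1}{16}\right)\le\frac kw .$$
Hence $E[\operatorname{den}(z_i)^{1/2};\text{crowded}]\le1+k$. By the Cauchy–Schwarz inequality, the conditional expectation of $\omega_i^{1/4}$ is at most
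$$1+(k+1)^{3/4}\big(2^{-k}e^{(k+1)/4}\big)^{1/2}\le C_0,$$
where $C_0$ is absolute. It follows that $E(\omega_1\cdots\omega_i)^{1/4}\le C_0^i$.

Take $A_0=(10C_0)^4$ and $A=2A_0^2$. By Markov's inequality, the sequence leaves the tree with probability at most $\sum_{i\ge1}10^{-i}=1/9$. □

*Proof of Lemma 5:* Let $a=\dim E$. If $k=1$, let $E'$ be the field with $2^b$ elements, where $b=\max\{1,a,\lceil\log_2s\rceil\}$. Embed $E$ linearly in $E'$, choose distinct $\xi_1,\dots,\xi_s\in E'$, and put $\sigma_j(w,w')=\xi_jw+w'$. All three properties are immediate.

If $k\ge2$, we may assume $s\ge8k$, since extra maps can be discarded. Let
$$b=\lceil\max\{a/k,\,2\log_2(es/k)\}\rceil,\qquad E'=\mathbb F_2^{2kb}.$$
Choose the $\sigma_j$ independently and uniformly among linear maps $E\oplus E'\to\mathbb F_2^b$. Property 3) is clear.

There are fewer than $2^{3kb}$ nonzero vectors, and at most $2^{4kb}$ sets of $8k$ maps. Property 1) thus fails with probability at most $2^{3kb}2^{4kb}2^{-8kb}=2^{-kb}$.

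Any given $k$ maps jointly send $E'$ onto $\mathbb F_2^{kb}$, except with probability at most $2^{-kb}$. There are at most $2^{kb/2}$ sets of $k$ maps, so property 2) fails with probability at most $2^{-kb/2}$. The two failure probabilities sum to less than one. □

*Proof of Lemma 6:* We first show that
$$h_{\lfloor4J/5\rfloor}/J\to\infty .\tag{7}$$
Given $G>0$, Lemma 1 provides $u(G)\ge2$ such that $g_p\ge G$ whenever $u_{p-1}\ge u(G)$. Each of the first $J$ iterations reduces $u$ by at least half. So at most $\log_2u(G)$ of the indices $p\le J$ have $g_p<G$. Therefore
$$h_{\lfloor4J/5\rfloor}\ge G\,[J/5-\log_2u(G)],$$
which proves (7).

If $p_i<J/2$, then $h_{p_i+2}$ is large by (7), while $h_J$ is bounded. Thus $p_{i+1}$ exists and exceeds $p_i+2$. In particular, $L\le J$.

Next consider $\ln Y_L=h_{p_L+2}$. If $p_L+2\le4J/5$, then (7) applies directly. Otherwise put $a=p_{L-1}+2<J/2+2$. For large $n$ we have $p_L-a\ge J/4$. Since the $g_p$ are nonincreasing, $g_p\le4h_a/J$ for all $p\ge p_L$. By minimality of $p_L$, $h_{p_L-1}>h_a/B$. Hence
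$$h_{p_L+2}\ge h_a\left(\frac1B-\frac{12}J\right),$$
and (7) applies to $h_a$. In both cases $(\ln Y_L)/J\to\infty$. Since $S(u)/u\to0$, it follows that $g_p\ge2$ for $p\le p_L+2$ when $n$ is large.

Finally, let $1\le i\le L$, $a=p_{i-1}+2$, and $p=p_i$. Then
$$(p-a)g_p\le h_a<Bh_{p-1}=B(h_p+g_p).$$
Since $h_p/g_p<32(k_i+1)\le64k_i$, we obtain $p_i-p_{i-1}\le67Bk_i$. Summing over $i$ gives $J/2\le p_L\le67BK$. □
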